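# The inf-convolution of total variation and Dirichlet energy: sharp comparison with the Huber functional

Claude

*Autonomous unpublished manuscript*

**Summary.** Chambolle and Lions identified the inf-convolution of the total variation and the Dirichlet energy with the Huber functional. In dimension $N\ge2$ the two are different, and we determine how different they can be for scalar images. On every bounded convex domain their ratio lies between $1$ and $C_*=\coth^2\theta_*\approx2.212$, where $\theta_*\sinh2\theta_*=2$. For $N\geq2$ the constant $C_*$ is optimal on each such domain. In the same setting we find all admissible pairs of constants when the linear and quadratic parts are weighted separately. By duality, we obtain the exact trade-off between the $L^\infty$ and $L^2$ norms of a vector field with prescribed divergence and normal trace. No bound holds uniformly over nonconvex domains.

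*Mathematics Subject Classification (2020):* 49J45, 46B70, 46E35, 68U10

## 1. Introduction

In the last section of [9], A. Chambolle and P.-L. Lions suggest regularizing an image by the inf-convolution of two convex functionals. One of their examples combines the total variation with the Dirichlet energy. For $u\in BV(\Omega)$, $\Omega\subset\mathbb R^N$ and $\varepsilon>0$, it reads

$$I_\varepsilon(u)=\inf_{v\in H^1(\Omega)}\Big\{|D(u-v)|(\Omega)+\frac1{2\varepsilon}\int_\Omega|\nabla v|^2\Big\}.\tag{1}$$

Their formula (31) equates this with what is now called the Huber total variation,

$$H_\varepsilon(u)=\int_\Omega\Phi_\varepsilon(|\nabla u|)+|D^su|(\Omega),\qquad \Phi_\varepsilon(r)=\begin{cases}r^2/(2\varepsilon)&\text{if }r\le\varepsilon,\\ r-\varepsilon/2&\text{if }r\ge\varepsilon,\end{cases}\tag{2}$$

and it is (2) that they go on to minimize.

The identity is correct in dimension one. In general, one has [7, Prop. 3.3]

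$$H_\varepsilon(u)=\min\Big\{|\mu|(\Omega)+\frac1{2\varepsilon}\|w\|_2^2\ :\ Du=\mu+w\,dx\Big\},\tag{3}$$

where $\mu$ is any finite vector measure and $w$ any field in $L^2$. In (1) the field $w$ has to be a gradient. Hence $H_\varepsilon\le I_\varepsilon$, as was noticed, together with some cases of equality, in [15, Remark 5.2]. The constraint makes (1) nonlocal, and we ask how much it can cost: what is the least $C$ for which

$$I_\varepsilon(u)\le C\,H_\varepsilon(u)\qquad\text{for all }u\in BV(\Omega)\,?\tag{4}$$

We show that for a bounded convex $\Omega$ in dimension $N\ge 2$ the answer does not depend on $\Omega$, $N$ or $\varepsilon$. It is

$$C_*=\coth^2\theta_*\approx2.212,\qquad\text{where }\theta_*>0,\quad\theta_*\sinh2\theta_*=2.\tag{5}$$

That some finite constant exists is a matter of classical interpolation theory. It expresses the K-closedness of gradient fields in $(L^1,L^2)$, which goes back to DeVore and Scherer [10] and Bourgain [4]; see [5] for divergence-free fields. The constants in these works depend on the dimension. Obstacle problems have recently produced dimension-free and sharp weak-type bounds for singular integrals, among them the Helmholtz projection [2]. They also underlie the proof of Iwaniec's conjecture by Agazzi et al. [1], which rests on the $L^2$-projection onto a set of Lipschitz functions. To our knowledge, none of the best constants found below was known.

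Our starting point, Lemma 2.3, is the projection lemma of [1], carried over to convex domains. The new ingredient is a convex problem that couples a whole scale of Lipschitz constraints. Its solution may be pictured as a taut string in $L^2(\Omega)$, tied to $u$ and passing through smaller and smaller Lipschitz classes. For one particular choice of these classes, the estimate it gives has no loss.

Section 2 states the main theorem and proves the inequalities. Section 3 shows that the constants are optimal. Section 4 discusses equality in (31) of [9] and the role of convexity.

All images are real-valued, and except in Sect. 4.2 we assume:

**H.** $\Omega$ is a nonempty, bounded, convex open subset of $\mathbb R^N$.

We denote by $P$ the orthogonal projection of $L^2(\Omega;\mathbb R^N)$ onto $\{\nabla v:v\in H^1(\Omega)\}$. Thus $PZ=Pz$ means that $Z$ and $z$ have the same divergence and the same normal trace, in the weak sense.

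## 2. The best constants in (4)

For $B>1$ let

$$M(B)=1+\frac{\sqrt B}2\,\log\frac{\sqrt B+1}{\sqrt B-1}.\tag{6}$$

If $B=\coth^2\theta$ with $\theta>0$, then $M(B)=1+\theta\coth\theta$. So $M$ decreases strictly from $+\infty$ to $2$ on $(1,\infty)$.

**Theorem 2.1.** *Assume H and $N\ge2$, and let $A,B,\varepsilon>0$. The following are equivalent.*

*(i) $B>1$ and $A\ge M(B)$.*

*(ii) For every $u\in BV(\Omega)$ and every splitting $Du=\mu+w\,dx$ as in (3),*
$$I_\varepsilon(u)\le A|\mu|(\Omega)+\frac B{2\varepsilon}\|w\|_2^2 .$$

*(iii) For every such $u,\mu,w$ and every $t>0$,*
$$\inf_{v\in H^1(\Omega)}\big\{|D(u-v)|(\Omega)+t\|\nabla v\|_2\big\}\le A|\mu|(\Omega)+\sqrt B\,t\,\|w\|_2 .$$

*(iv) For every $z\in L^\infty(\Omega;\mathbb R^N)$ there is a field $Z$ with*
$$PZ=Pz,\qquad\|Z\|_\infty\le A\|z\|_\infty,\qquad\|Z\|_2\le\sqrt B\,\|Pz\|_2 .$$

**Corollary 2.2.** *Assume H. Then $H_\varepsilon\le I_\varepsilon\le C_*H_\varepsilon$ on $BV(\Omega)$ for every $\varepsilon>0$. If $N\geq2$, then $C_*$ cannot be lowered for any $\Omega$ or $\varepsilon$, even for functions in $C_c^\infty(\Omega)$.*

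*Remark 1.* Take $A=\sqrt B$ in (iii). For $N\geq2$, the exact K-closedness constant of the couple $(BV,H^1)$, with the gradient seminorms, is then $1/(1-\theta)\approx2.089$, where $\theta+\tanh\theta=1$.

*Remark 2.* Let $f$ be an oscillating pattern of mean zero, and consider the solutions of $\operatorname{div}z=f$ with zero normal trace. Their least $L^\infty$ norm is Meyer's $G$-norm of $f$ [12]. Their least $L^2$ norm is the $H^{-1}$ norm used in [14]. By (iv), one field comes within the factors $1+\theta\coth\theta$ and $\coth\theta$ of both minima. Note the threshold at $2$: when $N\geq2$ and $A\le2$, no finite $B$ is admissible.

Since $I_\varepsilon(\varepsilon u)=\varepsilon I_1(u)$ and $H_\varepsilon(\varepsilon u)=\varepsilon H_1(u)$, statements (ii) and (4) do not depend on $\varepsilon$. We take $\varepsilon=1$ unless $\varepsilon$ is displayed. We also set, for $p\in\mathbb R^N$,

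$$\Psi(p)=\max_{|Z|\le A}\Big(Z\cdot p-\frac{|Z|^2}{2B}\Big)=\min_{p_1+p_2=p}\Big(A|p_1|+\frac B2|p_2|^2\Big).\tag{7}$$

If $A=B$, then $\Psi(p)=B\,\Phi_1(|p|)$.

### 2.1. Normals to a set of Lipschitz functions

Let $\mathrm{Lip}_L$ be the set of $L$-Lipschitz functions on $\Omega$. It is closed and convex in $L^2(\Omega)$. We call $m$ *normal to $\mathrm{Lip}_L$ at* $v\in\mathrm{Lip}_L$ if $\int_\Omega m(v'-v)\le0$ for all $v'\in\mathrm{Lip}_L$.

On the two-dimensional torus the next statement is essentially [1, Lemma 4]. To handle the boundary we use a resolvent, in the manner of Brezis and Stampacchia [6].

**Lemma 2.3.** *Assume H, with $\partial\Omega$ smooth. Let $L>0$, and let $m\in H^1(\Omega)$ be normal to $\mathrm{Lip}_L$ at $v$. Then*

*(a) $\nabla m=0$ a.e. on $\{|\nabla v|<L\}$;*

*(b) $\int_\Omega\nabla v\cdot\nabla m\ge0$.*

*Proof.* (a) Let $x$ be a Lebesgue point of $m$ at which $v$ is differentiable with $|\nabla v(x)|<L$. Suppose $m(x)>0$, and put
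$$\omega(y)=v(y)-v(x)+L|y-x|.$$
Then $\omega(y)\le2L|y-x|$. For some $c>0$ we have $\omega(y)\ge c|y-x|$ on a ball $B(x,r_0)\subset\Omega$. Since $\omega$ is nondecreasing along rays from $x$, we have $\omega\ge cr_0$ outside this ball.

For $0<r<cr_0$ let $\varphi_r=(r-\omega)_+$. This function is at most $r$, vanishes outside $B(x,r/c)$, and is at least $r/2$ on $B(x,r/4L)$. Therefore $\int m\varphi_r>0$ for small $r$. But
$$v+\varphi_r=\max\{v,\ v(x)+r-L|\cdot-x|\}\in\mathrm{Lip}_L,$$
which contradicts normality. The case $m(x)<0$ is symmetric. Thus $m=0$ a.e. on $\{|\nabla v|<L\}$, and $\nabla m=0$ a.e. on $\{m=0\}$.

(b) For $t>0$ let $v_t$ solve $v_t-t\Delta v_t=v$ with homogeneous Neumann condition. We claim that $v_t\in\mathrm{Lip}_L$. By extension and mollification, it is enough to check this when $v$ is smooth up to the boundary. Then $e=|\nabla v_t|^2/2$ satisfies
$$t\Delta e\ge\nabla v_t\cdot(\nabla v_t-\nabla v)\ge|\nabla v_t|\,(|\nabla v_t|-L).$$
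On $\partial\Omega$, the outer normal derivative of $e$ is minus the second fundamental form evaluated at $\nabla v_t$, so it is nonpositive. Multiplying by $(e-L^2/2)_+$ and integrating gives $e\le L^2/2$, as claimed.

Normality now yields
$$0\le\int m(v-v_t)=t\int\nabla m\cdot\nabla v_t.$$
Divide by $t$, and use that $\nabla v_t\rightharpoonup\nabla v$ in $L^2$ as $t\to0$. $\square$

### 2.2. Construction of a decomposition

Fix $B>1$ and put $\beta=B-1$. For $s\ge0$ define

$$Q(s)=B(1+s)^2-s^2,\qquad k(s)=\tfrac12Q'(s)=B+\beta s,\qquad d(s)=\frac1{Q(s)},\qquad\ell(s)=\int_s^\infty d.\tag{8}$$

The polynomial $Q$ is the product of the two positive increasing affine functions $\sqrt B+(\sqrt B\pm1)s$. Hence $d$ is convex and decreasing, and $kd=\frac12(\log Q)'$ is positive and decreasing. The substitution $\tau=s/(1+s)$ gives
$$L:=\ell(0)=\int_0^1\frac{d\tau}{B-\tau^2},\qquad\text{so that}\qquad M(B)=1+BL.$$
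The substitution $\tau=Q(s)$ gives, for $r\geq0$,

$$\gamma(r):=\int_0^\infty k(s)\min\{r,d(s)\}^2\,ds=\begin{cases}r-Br^2/2&\text{if }r\le1/B,\\ 1/(2B)&\text{if }r\ge1/B.\end{cases}\tag{9}$$

The following proposition is the main step.

**Proposition 2.4.** *Assume H, with $\partial\Omega$ smooth. For every $u\in H^1(\Omega)$ and $\eta>0$ there is $v\in\mathrm{Lip}_L$ such that $g=\nabla v$ and $h=\nabla(u-v)$ satisfy*

$$\int_\Omega\gamma(|h|)\le\int_\Omega\Big(B\,g\cdot h+\frac\beta2|g|^2\Big)+\eta.\tag{10}$$

*Proof.* Take $\delta>0$ and an integer $n\geq1$. For $0\le j<n$ set
$$k_j=k\big((j+\tfrac12)\delta\big),\qquad d_j=d\big((j+\tfrac12)\delta\big),\qquad L_j=\delta\sum_{i=j}^{n-1}d_i,$$
and let $L_n=0$. Since $d$ is convex, $L_0\le L$. Consider the problem

$$\text{Minimize }\ \|u-v_0\|_2^2+\frac1\delta\sum_{j=0}^{n-1}\|v_j-v_{j+1}\|_2^2\quad\text{with }v_j\in\mathrm{Lip}_{L_j},\ 0\le j\le n.\tag{11}$$

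The functional is convex, continuous and coercive on $L^2(\Omega)^{n+1}$, so a minimizer exists. We show that $v=v_0$ will do for suitable $\delta$ and $n$.

Put $w_{-1}=u-v_0$ and $w_j=(v_j-v_{j+1})/\delta$ for $0\le j<n$. Varying $v_j$ alone shows that $w_{j-1}-w_j$ is normal to $\mathrm{Lip}_{L_j}$ at $v_j$, for $0\le j<n$. Write $g_j=\nabla v_j$ and $h_j=\nabla w_j$. Thus
$$g_0=g,\qquad g_n=0,\qquad h_{-1}=h,\qquad \delta h_j=g_j-g_{j+1}\quad(0\le j<n).$$
By Lemma 2.3, for $0\le j<n$,

$$\int_\Omega g_j\cdot(h_{j-1}-h_j)\ge0,\qquad h_j=h_{j-1}\ \text{ a.e. on }\{|g_j|<L_j\}.\tag{12}$$

We first use the inequality in (12). As $k$ is affine,
$$\big(k(j\delta)g_j-k((j+1)\delta)g_{j+1}\big)\cdot h_j=\delta k_j|h_j|^2-\frac\beta2\big(|g_j|^2-|g_{j+1}|^2\big).$$
Summation by parts therefore gives
$$\sum_{j=0}^{n-1}k(j\delta)\,g_j\cdot(h_{j-1}-h_j)=B\,g\cdot h+\frac\beta2|g|^2-\delta\sum_{j=0}^{n-1}k_j|h_j|^2 .$$
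The left side has a nonnegative integral, so

$$\int_\Omega\delta\sum_{j=0}^{n-1}k_j|h_j|^2\le\int_\Omega\Big(B\,g\cdot h+\frac\beta2|g|^2\Big).\tag{13}$$

Next we claim that, at almost every point of $\Omega$,

$$\delta\sum_{j=0}^{n-1}k_j|h_j|^2\ \ge\ \gamma_{\delta,n}(|h|),\qquad\text{where }\ \gamma_{\delta,n}(r)=\delta\sum_{j=0}^{n-1}k_j\min\{r,d_j\}^2.\tag{14}$$

At the given point, let $j_0\le n$ be the first index with $|g_{j_0}|=L_{j_0}$. It exists because $g_n=0$. By (12), $h_j=h$ for all $j<j_0$, which accounts for these terms of (14). For $j_0\le j<n$, the triangle inequality gives
$$\delta\sum_{i=j_0}^j(|h_i|-d_i)\ge|g_{j_0}|-|g_{j+1}|-(L_{j_0}-L_{j+1})=L_{j+1}-|g_{j+1}|\ge0 .$$
The weights $k_jd_j$ are positive and decreasing, so Abel summation yields
$$\sum_{j=j_0}^{n-1}k_j\big(|h_j|^2-d_j^2\big)\ge2\sum_{j=j_0}^{n-1}k_jd_j\,(|h_j|-d_j)\ge0 .$$
This proves (14).

Finally, $\gamma_{\delta,n}(r)$ is a Riemann sum for (9). The integrand is continuous and bounded by $kd^2=O(s^{-3})$, so $\gamma_{\delta,n}\to\gamma$ pointwise as $\delta\to0$ and $n\delta\to\infty$. These functions are nondecreasing and constant on $[1/B,\infty)$, and $\gamma$ is continuous. Hence the convergence is uniform. Since $\Omega$ is bounded, (13) and (14) imply (10). $\square$

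### 2.3. Proof that (i) implies (ii)

This part holds for every $N\geq1$. We may assume $A=M(B)=1+BL$.

Suppose first that $\partial\Omega$ is smooth and $u\in H^1(\Omega)$. Take $v,g,h$ from Proposition 2.4, and let
$$z=\frac h{\max\{|h|,1/B\}},\qquad Z=z+Bg .$$
Then $|Z|\le1+BL=A$. By (9),
$$z\cdot h-\frac{|z|^2}{2B}=|h|-\gamma(|h|).$$
Using $Z$ in (7) and expanding, we get
$$\Psi(\nabla u)\ge Z\cdot(g+h)-\frac{|Z|^2}{2B}=|h|+\frac12|g|^2+\Big(B\,g\cdot h+\frac\beta2|g|^2-\gamma(|h|)\Big).$$
Together with (10), this gives

$$\int_\Omega\Big(|\nabla(u-v)|+\frac12|\nabla v|^2\Big)\le\int_\Omega\Psi(\nabla u)+\eta.\tag{15}$$

Now let $\Omega$ satisfy H only, and let $Du=\mu+w\,dx$. Write $E=A|\mu|(\Omega)+\frac B2\|w\|_2^2$. Choose smooth convex sets $\Omega_i\Subset\Omega$ increasing to $\Omega$. On $\Omega_i$ let $u_i=\rho_i*u$, where the mollifier $\rho_i$ has radius less than $\operatorname{dist}(\Omega_i,\partial\Omega)$. Then $\nabla u_i=\rho_i*\mu+\rho_i*w$, so $\int_{\Omega_i}\Psi(\nabla u_i)\le E$ by (7).

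Apply (15) on $\Omega_i$ with $\eta=1/i$. We obtain $L$-Lipschitz functions $v_i$, which we normalize to vanish at a fixed point. A subsequence converges locally uniformly to some $v\in\mathrm{Lip}_L$, and $u_i\to u$ in $L^1_{\rm loc}$. By lower semicontinuity on each $\Omega'\Subset\Omega$,
$$|D(u-v)|(\Omega)+\frac12\int_\Omega|\nabla v|^2\le E.\qquad\square$$

### 2.4. The dual formulations

*(ii) implies (iii).* For every $\varepsilon>0$ we have $t\|\nabla v\|_2\le\|\nabla v\|_2^2/(2\varepsilon)+\varepsilon t^2/2$. The left side of (iii) is therefore at most
$$A|\mu|(\Omega)+\frac B{2\varepsilon}\|w\|_2^2+\frac{\varepsilon t^2}2.$$
It remains to take the infimum over $\varepsilon$.

Next we introduce the following property:

$$\int_\Omega z\cdot\nabla u-\frac12\|Pz\|_2^2\le\int_\Omega\Psi(\nabla u)\qquad\text{for all }u\in H^1(\Omega),\ \|z\|_\infty\le1.\tag{16}$$

*(iii) implies (16).* For $u,v\in H^1(\Omega)$ and $\|z\|_\infty\le1$,

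$$\int_\Omega z\cdot\nabla u\le|D(u-v)|(\Omega)+\|Pz\|_2\|\nabla v\|_2.\tag{17}$$

If $Pz=0$, then (16) is trivial. Otherwise apply (iii) with $t=\|Pz\|_2$ and with the pointwise optimal splitting of $\nabla u$ in (7). The inequality $\sqrt B\,t\|w\|_2\le\frac B2\|w\|_2^2+\frac12t^2$ then gives (16).

*(16) is equivalent to (iv).* The functional $F(w)=\int_\Omega\Psi(w)$ is convex and continuous on $L^2(\Omega;\mathbb R^N)$. Its conjugate is $F^*(Z)=\|Z\|_2^2/(2B)$ if $\|Z\|_\infty\le A$, and $+\infty$ otherwise. Fenchel duality [11, Chap. III] gives
$$\sup_{u\in H^1(\Omega)}\Big(\int_\Omega z\cdot\nabla u-F(\nabla u)\Big)=\min_{PZ=Pz}F^*(Z).$$
So (16) says that this minimum is at most $\frac12\|Pz\|_2^2$ whenever $\|z\|_\infty\le1$. By homogeneity, this is (iv).

To finish the proof of Theorem 2.1, it remains to deduce (i) from (16).

## 3. Optimality of the constants

**Proposition 3.1.** *Assume H and $N\ge2$. If (16) holds for all $u\in C_c^\infty(\Omega)$ and $\|z\|_\infty\leq1$, then $B>1$ and $A\ge M(B)$.*

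It suffices to prove $A\geq M(B)$ when $B>1$. Indeed, (16) persists when $B$ is increased, and $M(B)\to\infty$ as $B\downarrow1$.

We test (16) with images that oscillate in two directions at many scales. Staircase constructions of this kind come from Burkholder's work on martingales [8]; see [3] for their use with laminates.

### 3.1. Reduction to a problem in the plane

Let $u,\tilde u\in C_c^\infty(\Omega)$ and $q=(\partial_2\tilde u,-\partial_1\tilde u,0,\dots,0)$. Then $Pq=0$, so $\int q\cdot\nabla u=0$ and $\|Pz\|_2\le\|z-q\|_2$. With the choice
$$z=\frac{\nabla u+q}{\max\{1,|\nabla u+q|\}},$$
the left side of (16) is at least $\int\big(\Phi_1(|\nabla u+q|)-\frac12|q|^2\big)$. Since $\Phi_1(r)=\frac12r^2-\frac12(r-1)_+^2$, we obtain

$$\int_\Omega U(\nabla u,q)\le0,\qquad U(p,q)=\frac12|p|^2-\frac12\big(|p+q|-1\big)_+^2-\Psi(p).\tag{18}$$

The function $U$ is continuous with quadratic growth, so (18) extends to $u,\tilde u\in H^1_0(\Omega)$.

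For real $x,y$ we write $U(x,y)$ for $U(xe_1,ye_1)$. To *split* a point mass in the $(x,y)$-plane means to replace it by two point masses with the same total mass and barycenter, both on one horizontal or vertical line. We claim that

$$\int U\,d\nu\le0\quad\text{if $\nu$ is obtained from a mass at the origin by finitely many splittings.}\tag{19}$$

To see this, identify $(x,y)$ with the $2\times N$ matrix with rows $xe_1$ and $ye_2$. When $D(u,\tilde u)$ equals this matrix, $\nabla u=xe_1$ and $q=ye_1$. Horizontal and vertical segments are rank-one segments, so the normalized measure $\nu$ is a laminate of finite order with barycenter $0$. For any such laminate there is a sequence of maps $\Omega\to\mathbb R^2$, uniformly Lipschitz and zero on $\partial\Omega$, whose gradients converge to it in distribution [13, Lemma 3.2]. Now (19) follows from (18).

### 3.2. The extremal staircase

With the functions (8), define
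$$x_\pm(s)=\ell\pm(1+s)d,\qquad y_\pm(s)=\pm1-\ell\mp sd,\qquad X_\pm(s)=(x_\pm(s),y_\pm(s)).$$
Since $x_\pm+y_\pm=\pm(1+d)$ and $\Psi(p)\le B|p|^2/2$,

$$U(X_\pm(s))\ge-c_\pm(s),\qquad c_\pm=\tfrac12\big(\beta x_\pm^2+d^2\big).\tag{20}$$

The identities $Q-sk=B(1+s)$ and $Q-s=(1+s)k$ give

$$\begin{aligned}x_+'&=-2(1+s)kd^2,&\qquad x_+-x_-&=2(1+s)d,\\ y_-'&=2B(1+s)d^2,& y_+-y_-&=2(1+s)kd.\end{aligned}\tag{21}$$

Let $\pi=Q/k$. Then $\pi(0)=1$. Since $k^2-\beta Q=B$,

$$\pi'=2-\frac{\beta Q}{k^2}=1+\frac B{k^2},\qquad\frac{\pi'}\pi=kd+\frac{Bd}k.\tag{22}$$

We move mass along the curve $Y(s)=(x_+(s),y_-(s))$, from a large value $s=S$ down to $s=0$.

*The start.* Split a mass $4\pi(S)$ at the origin into four equal masses at $(\pm x_+(S),\pm y_-(S))$. As $S\to\infty$,
$$\pi(S)=O(S),\qquad x_+(S)=O(1/S),\qquad|y_-(S)|=1+O(1/S).$$
So $U=O(S^{-2})$ at these four points. We leave alone the three points other than $Y(S)$. They contribute $O(1/S)$ to $\int U\,d\nu$.

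*The steps.* Divide $[0,S]$ into intervals of small length $\delta$, and let $s'=s-\delta$. Split the mass at $Y(s)$ horizontally between $X_-(s)$ and $(x_+(s'),y_-(s))$. Then split the mass at the latter point vertically between $X_+(s')$ and $Y(s')$.

By (21), these splittings are possible for small $\delta$. The fractions left at $X_-(s)$ and at $X_+(s')$ are, respectively,
$$\delta\,kd+O(\delta^2)\qquad\text{and}\qquad\delta\,Bd/k+O(\delta^2),$$
uniformly on $[0,S]$. By (22), as $\delta\to0$ the mass arriving at $Y(s)$ tends uniformly to $\pi(s)$. The masses left behind converge to the densities $\pi kd=1$ along $X_-$ and $\pi Bd/k=B/k^2$ along $X_+$, both with respect to $ds$.

*The end.* In the limit, a unit mass arrives at $Y(0)=(L+1/B,\,-1-L)$. Split it horizontally between $X_-(0)=(L-1/B,\,-1-L)$ and $(T,-1-L)$, with $T$ large. The second point receives the fraction $2/(BT)+O(T^{-2})$. Moreover, $\Psi(Te_1)=AT-A^2/(2B)$ for large $T$, so
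$$U(T,-1-L)=(2+L-A)\,T+O(1).$$

We apply (19) and (20), and let $\delta\to0$, then $T\to\infty$, then $S\to\infty$. The result is

$$\frac2B\,(2+L-A)\le c_-(0)+\int_0^\infty\Big(c_-+\frac B{k^2}\,c_+\Big)ds.\tag{23}$$

### 3.3. Evaluation of (23)

Put $\sigma=1+s$, so that $k=\beta\sigma+1$ and $2\sigma k-Q=\beta\sigma^2+1$. By (22) and $1-B/k^2=\beta Q/k^2$, the integrand in (23) is

$$\frac\beta2\pi'\ell^2-\frac{\beta^2\sigma\ell}{k^2}+\frac12\pi'(\beta\sigma^2+1)d^2.\tag{24}$$

We claim that this equals $-\Pi'$, where
$$\Pi=-\frac\beta2\pi\ell^2-\frac{\beta\sigma\ell}k+\frac1{2k}+\sigma d .$$
Indeed, we have $\ell'=-d$, $\pi d=1/k$, $(\sigma/k)'=1/k^2$ and $(\sigma d)'=-(\beta\sigma^2+1)d^2$. Hence
$$\Pi'=-\frac\beta2\pi'\ell^2+\beta\ell\,\frac{k-1}{k^2}+\frac{\beta d\,(2\sigma k-Q)}{2k^2}-(\beta\sigma^2+1)d^2 .$$
The last two terms add up to
$$-(\beta\sigma^2+1)d^2\Big(1-\frac{\beta Q}{2k^2}\Big)=-\frac12\pi'(\beta\sigma^2+1)d^2,$$
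and $k-1=\beta\sigma$. This proves the claim.

Since $\Pi(s)=O(1/s)$ at infinity, the integral in (23) equals $\Pi(0)$. Now
$$\Pi(0)=-\frac\beta2L^2-\frac{\beta L}B+\frac3{2B},\qquad c_-(0)=\frac\beta2L^2-\frac{\beta L}B+\frac1{2B}.$$
Thus (23) reads $2+L-A\le1-\beta L$, that is, $A\ge1+BL=M(B)$. This proves Proposition 3.1 and Theorem 2.1. $\square$

*Proof of Corollary 2.2.* With $B=\coth^2\theta$, the equation $M(B)=B$ becomes $\theta\sinh2\theta=2$. As $M$ is decreasing, a number $C>1$ satisfies $C\ge M(C)$ exactly when $C\ge C_*$. The inequalities of the corollary follow from (3) and Sect. 2.3 with $A=B=C_*$.

For optimality, observe that (17) implies

$$\int_\Omega z\cdot\nabla u-\frac12\|Pz\|_2^2\le I_1(u)\qquad\text{for }u\in H^1(\Omega),\ \|z\|_\infty\le1.\tag{25}$$

So if (4) holds on $C_c^\infty(\Omega)$, then (16) holds there with $A=B=C$. Proposition 3.1 gives $C\ge C_*$. $\square$

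## 4. Some remarks about the two functionals

### 4.1. When they agree

The infimum in (1) is attained, by weak compactness in $H^1(\Omega)$ modulo constants. For a fixed $p$, the function $w\mapsto|p-w|+|w|^2/(2\varepsilon)$ has the unique minimizer $w=p\min\{1,\varepsilon/|p|\}$. Hence, for $u\in W^{1,1}(\Omega)$, we have $I_\varepsilon(u)=H_\varepsilon(u)$ if and only if the field
$$\nabla u\,\min\{1,\varepsilon/|\nabla u|\}$$
is a gradient.

This is always so when $N=1$. For smooth $u$ and $N\ge2$, it requires $|\nabla u|$ to be locally constant on the level sets of $u$ in the region $\{|\nabla u|>\varepsilon\}$. It fails, for instance, for large multiples of $x_1^2+2x_2^2$.

### 4.2. Nonconvex domains

No constant in (4) is valid for all bounded Lipschitz domains of the plane. Let $n$ be a large power of $2$. In polar coordinates $(r,\vartheta)$, let $\Omega_n$ be the annulus $\{n<r<n+1\}$ with the wall
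$$\{|\vartheta|\le n^{-2},\ r\ge n+1/n\}$$
removed. The two sides of the wall remain joined by a bridge of size about $1/n$.

Let $u$ depend on $\vartheta$ only. It increases linearly from $0$ to $1$ on the long arc $n^{-2}\le\vartheta\le2\pi-n^{-2}$, and returns linearly to $0$ across the bridge. Using $\Phi_1(r)\le r^2/2$ on the long arc and $\Phi_1(r)\le r$ on the bridge, we get $H_1(u)=O(1/n)$.

For $0<t\le1$, let $z=t\,(n/r)\,e_\vartheta$ on the long arc and $z=0$ on the bridge. Then $\int z\cdot\nabla u\ge t/2$. For $v\in H^1(\Omega_n)$, the integral $\int z\cdot\nabla v$ is $t$ times the difference of the integrals of $v$ over the two ends of the long arc, with respect to $(n/r)\,dr$.

On each side of the wall, take the nested polar squares of sides $1,\frac12,\dots,\frac1n$ that have a common corner at the foot of the bridge. Apply the trace inequality on the largest ones, and Poincaré's inequality on each square and across the bridge. In dimension two, the means of $v$ over consecutive squares differ by $O(\|\nabla v\|_2)$. It follows that
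$$\Big|\int z\cdot\nabla v\Big|\le Ct\log n\,\|\nabla v\|_2,\qquad\text{that is,}\qquad\|Pz\|_2\le Ct\log n.$$

Inequality (25) does not use convexity. Taking $t$ to be a small multiple of $(\log n)^{-2}$ in it, we find
$$\frac{I_1(u)}{H_1(u)}\ge\frac{c\,n}{(\log n)^2}\longrightarrow\infty .$$
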